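\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Tr}{\mathrm{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

\title{Exact conditions for fixed-time output feedback stabilization of controllable linear systems under unknown fast-varying measurement delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a controllable linear time-invariant system whose $p$ independent outputs are measured with a common unknown delay $\tau(t)\in[0,\tau_M]$. The bound $\tau_M>0$ is known, and the delay is fast-varying, i.e., piecewise continuous with no restriction on its rate. Let $\tau_*$ be the smallest delay bound for which a nonzero free motion can produce an identically zero measurement. We prove that a causal fixed-time stabilizing controller exists if and only if $\tau_M<\tau_*$ and either $p\ge2$ or the plant is a single integrator. For $p\geq2$, the same threshold computed over the nondecaying modes is the exact delay margin for asymptotic stabilization, and knowing the delay enlarges neither margin. The controllers are nonlinear and periodic. They use finitely many artificially delayed samples and a probing signal that turns the plant output into a clock. They ensure exponential input-to-state stability (ISS), and a globally Lipschitz version ensures fixed-time ISS if $p\geq3$ and $\tau_M<\tau_*$. For almost every plant with $p\ge2$, however unstable, fixed-time ISS is achieved for every $\tau_M$. In contrast, an exponentially unstable plant has a finite delay margin if $p=1$ or if the controller is linear. Under unknown fast-varying input delay, fixed-time stabilization is impossible.
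\end{abstract}

\section{Introduction}

Delays introduced on purpose can bring a linear system to rest in a time that does not depend on the initial state. Starting from the act-and-wait principle \cite{Ins06}, smooth periodic delayed feedbacks with this property were constructed in \cite{ZMC22}. Zhang and Fridman obtained static output feedback versions, first for systems without internal dynamics \cite{ZF26a} and then for all controllable and observable systems \cite{ZF26b}. Sampled-data fixed-time estimates were derived in \cite{MM25}. The designs of \cite{ZF26a,ZF26b} compensate a known time-varying measurement delay under a rank condition, and an unknown constant delay when the system matrix is nilpotent. For a delay that is both unknown and fast-varying, fixed-time stabilization was achieved in \cite[Proposition 1]{ZFW26} for the single integrator, and \cite[Remark 7]{ZFW26} explains why that method goes no further. Fast-varying input and output delays are proposed as an open direction in \cite{ZF26a}.

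Unknown delays are an obstacle even to asymptotic stabilization. Under linear time-invariant control, a plant with a nonzero pole in the closed right half-plane has a bounded delay margin \cite{MM07}. Periodic controllers remove this bound for constant delays \cite{MD05} and for delays with restricted variation \cite{GM14}. The work closest to ours is that of Okano, Wakaiki, Yang and Hespanha \cite{OWYH18} on sampled measurements of the full state with clock offsets. They found a tight bound on the offset for first-order plants, and showed that the offset can be cancelled from finitely many measurements if the plant has two distinct poles. The idea that vector measurements can resolve a timing uncertainty which scalar ones cannot is therefore already present in \cite{OWYH18}.

In this paper we determine exactly which controllable linear systems can be stabilized in fixed time by output feedback under an unknown fast-varying delay $\tau(t)\in[0,\tau_M]$ common to all outputs. There is one evident obstruction. If the output of a nonzero free motion vanishes somewhere in every interval of length $\tau_M$, then the delay can select these zeros and hide the motion. We show that with at least two independent outputs \emph{this is the only obstruction}, whatever the number of inputs, the relative degree, the zeros and the unstable poles. This gives the exact delay margins of such systems over all causal controllers, for both fixed-time and asymptotic stabilization (Theorem~\ref{th:main}). The margins are infinite for almost every plant with at least two outputs, and for these plants we obtain fixed-time ISS with respect to unmatched disturbances and measurement noise (Theorem~\ref{th:iss}).

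Both the second output and the nonlinearity of the controller are needed. With one output, only the single integrator can be stabilized in fixed time. With any number of outputs, linear controllers cannot achieve fixed-time stability unless the system matrix is nilpotent. We also settle the input-delay half of the question in \cite{ZF26a} for unknown delays, where the answer is negative.

The design adds two stages to the act-and-wait cycle. After waiting, the controller excites the plant in proportion to the observed output, so that the output moves along a curve. Roughly speaking, the position of a sample along this curve reveals when it was taken, and its displacement across the curve reveals the state. For a suitable excitation, at most two states fit the data. The controller then cancels one of them and checks whether the output has vanished. Periodic alternation of excitation and steering is a known device in nonlinear output feedback \cite{Cor94}, and our choice of the excitation uses a dimension count of the kind found in \cite{Aey81,Son02}. Here the plant is arbitrary rather than generic, and the sampling instants are chosen by an adversary.

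Section~\ref{sec2} constructs the controllers. Section~\ref{sec3} proves the converse results and states the exact margins. Section~\ref{sec4} contains two examples, and Section~\ref{sec5} lists what remains open.

\medskip\noindent\textbf{Notation.} The symbol $|\cdot|$ stands for the Euclidean norm, the induced matrix norm, or the length of an interval. Smooth means infinitely differentiable, and $\col$ stacks its arguments in a column. The $i$-th coordinate vector is $e_i$. The real spectral subspaces of $A$ for the eigenvalues with $\RE\lambda\ge0$ and $\RE\lambda<0$ are $V_+$ and $V_-$. ``Almost every'' refers to Lebesgue measure.

\section{Fixed-Time Output Feedback with at Least Two Outputs}\label{sec2}

\subsection{Systems with Unknown Fast-Varying Output Delay}

Consider the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dot x(t)&=Ax(t)+Bu(t)+w_1(t),\\
y(t)&=Cx(t-\tau(t))+w_2(t),
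\end{aligned}\right.\qquad t\ge0,
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $y(t)\in\R^p$. As in \cite{ZF26a}, $Cx(s)$ is read as zero for $s<0$. The delay $\tau$ is \emph{admissible} if it is piecewise continuous with values in $[0,\tau_M]$, where $\tau_M>0$ is known. The disturbances are piecewise continuous, and $w_\infty=\sup|w_1|+\sup|w_2|$.

\begin{assumption}\label{ass1}
The pair $(A,B)$ is controllable and $\rank C=p$.
\end{assumption}

\begin{definition}\label{def1}
A \emph{controller} is a causal map from piecewise continuous functions $y$ to locally integrable functions $u$ such that the closed loop has a unique solution on $[0,\infty)$ for every $x(0)$ and every admissible delay. Let $w_\infty=0$. The closed loop is
\begin{itemize}
\item \emph{stable} if $\sup_{t\ge0}|x(t)|\to0$ as $x(0)\to0$, uniformly over admissible delays;
\item \emph{asymptotically stable} if it is stable and $x(t)\to0$ for all $x(0)$ and all admissible delays;
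\item \emph{fixed-time stable} within $T$ if it is stable and $x(t)=0$ for all $t\ge T$, all $x(0)$ and all admissible delays.
\end{itemize}
\end{definition}

For $v\in\R^n$, denote the free output and the length of its longest zero-free stretch by
\[
f_v(s)=C\e^{As}v,\qquad
\gamma(v)=\sup\{b-a:\ 0\le a\le b,\ f_v(s)\ne0\text{ for all }s\in[a,b]\},
\]
with $\gamma(v)=0$ if $f_v\equiv0$. Define
\begin{equation}\label{thr}
\tau_*=\inf_{v\ne0}\gamma(v),\qquad \tau_+=\inf_{0\ne v\in V_+}\gamma(v),
\end{equation}
where $\inf\emptyset=\infty$. The function $\gamma$ is lower semicontinuous and invariant under nonzero scaling, so an infimum in \eqref{thr} over a nonempty set is attained. Note that $\tau_*=0$ if $(A,C)$ is unobservable, and $\tau_*=\infty$ if $\rank C=n$.

A \emph{window} is an interval $J=[t_J-\tau_M,t_J]\subset[0,\infty)$. Its sample is
\[
y_J=y(t_J)=Cx(s_J)+w_2(t_J),
\]
where all that is known about $s_J=t_J-\tau(t_J)$ is that $s_J\in J$. We call $v$ \emph{visible in $J$} if $f_v$ has no zero in $J$. By continuity, $v$ is visible in some window if and only if $\gamma(v)>\tau_M$. To treat both thresholds at once, let $V\ne\{0\}$ be an $A$-invariant subspace such that
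\begin{equation}\label{vis}
\gamma(v)>\tau_M\quad\text{for all }v\in V\setminus\{0\}.
\end{equation}
A finite family of windows is an \emph{$N$-cover} of $V$ if every nonzero $v\in V$ is visible in $N$ pairwise disjoint members of the family.

\begin{lemma}\label{lem:cover}
Under \eqref{vis}, for any $a\ge0$ and $N\ge1$ there is an $N$-cover of $V$ contained in $(a,\infty)$.
\end{lemma}

\begin{proof}
Applying \eqref{vis} to $\e^{A(a+1)}v$ shows that each unit vector $v\in V$ is visible in a window contained in $(a,\infty)$. All nearby vectors are visible in the same window, so compactness of the unit sphere gives a $1$-cover. The union of $N$ such covers, each lying entirely after the preceding one, is an $N$-cover.
\end{proof}

\subsection{Steering Gains and Probing Signals}

We first recall the Gramian gain of \cite{ZMC22}. For a bounded open interval $I\subset(0,\infty)$, take a smooth $S\ge0$, $S\not\equiv0$, with support in $I$, and let
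\begin{equation}\label{K}
K_I(t)=-S(t)B^\Tr\e^{-A^\Tr t}\left(\int_I\e^{-As}BS(s)B^\Tr\e^{-A^\Tr s}\,\mathrm ds\right)^{-1}.
\end{equation}
The inverse exists by controllability. Adding $K_I(t)\eta$ to the input leaves the state unchanged before $I$ and adds $-\e^{At}\eta$ to it after $I$.

A \emph{probe} is a smooth compactly supported solution $(x^0,u^0)$ of $\dot x=Ax+Bu$. Its output is denoted by $z=Cx^0$. By Heymann's lemma \cite{Hey68}, there are $F\in\R^{m\times n}$ and $b\in\R^m$ such that $(A+BF,Bb)$ is controllable. The canonical form of this pair provides a nonsingular matrix $R$ and a polynomial $\chi$ such that
\[
x_\varphi=R\col(\varphi,\dot\varphi,\ldots,\varphi^{(n-1)}),\qquad
u_\varphi=Fx_\varphi+b\,\chi(\mathrm d/\mathrm dt)\varphi
\]
solve $\dot x=Ax+Bu$ for every smooth scalar function $\varphi$. Put $z_\varphi=Cx_\varphi$. Multiplying $\varphi$ by a cutoff function gives a probe with $z=z_\varphi$ on any given compact set, supported in any given neighborhood of that set.

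Let $\cP_k$ be the space of real polynomials of degree less than $k(n+1)$. By Hermite interpolation and $\rank C=p$, for any distinct $s_1,\ldots,s_j$ with $j\le k$,
\begin{equation}\label{onto}
\varphi\mapsto(z_\varphi(s_i))_{i=1}^j\quad\text{and}\quad
\varphi\mapsto(\dot z_\varphi(s_i))_{i=1}^j\quad\text{both map }\cP_k\text{ onto }\R^{jp}.
\end{equation}
We combine \eqref{onto} with the following standard fact.

\begin{lemma}\label{lem:null}
Let $\mathcal M$ be a smooth submanifold of a Euclidean space with $\dim\mathcal M<\nu$. Let the surjective linear maps $E(\mu):\cP_k\to\R^\nu$ and the vectors $g(\mu)\in\R^\nu$ depend smoothly on $\mu\in\mathcal M$. Then for almost every $\varphi\in\cP_k$ there is no $\mu\in\mathcal M$ with $E(\mu)\varphi=g(\mu)$.
\end{lemma}

\begin{proof}
By the implicit function theorem, the solutions $(\varphi,\mu)$ form a manifold of dimension $\dim\cP_k+\dim\mathcal M-\nu<\dim\cP_k$. Its projection to $\cP_k$ has measure zero.
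\end{proof}

Given a family $\cJ$ of windows and a function $z$, we say that $\xi$ \emph{fits} the data $(y_J)_{J\in\cJ}$ if for every $J\in\cJ$ there is $s\in J$ with $y_J=z(s)+f_\xi(s)$. The next lemma is the key to the design.

\begin{lemma}\label{lem:two}
Let Assumption~\ref{ass1} hold with $p\ge2$, let $N=3n+1$, and let $\cJ$ be an $N$-cover of $V$. Then for almost every $\varphi\in\cP_{3N}$ the function $z=z_\varphi$ has the following property: whatever the data $(y_J)_{J\in\cJ}$, at most two vectors of $V$ fit them.
\end{lemma}

\begin{proof}
Suppose that, for some $\varphi$, distinct $\xi_1,\xi_2,\xi_3\in V$ fit the same data. Select $N$ pairwise disjoint windows of $\cJ$ in which $\xi_1-\xi_2$ is visible. Each of them contains instants $s_1,s_2,s_3$ with
\begin{equation}\label{triple}
z_\varphi(s_1)+f_{\xi_1}(s_1)=z_\varphi(s_2)+f_{\xi_2}(s_2)=z_\varphi(s_3)+f_{\xi_3}(s_3).
\end{equation}
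Visibility gives $s_1\ne s_2$. Hence each selected window is of one of two types.

\emph{Type 1: the three instants are distinct.} We keep all three as parameters and keep all $2p$ scalar equations in \eqref{triple}.

\emph{Type 2: $s_3=s_k$ with $k\in\{1,2\}$.} Then $f_{\xi_3-\xi_k}(s_k)=0$. This function is analytic and, since $\cJ$ is a cover, not identically zero. So one of its components has a zero of finite order at $s_k$, that is,
\begin{equation}\label{order}
e_i^\Tr CA^j\e^{As_k}(\xi_3-\xi_k)=0,\qquad
e_i^\Tr CA^{j+1}\e^{As_k}(\xi_3-\xi_k)\ne0
\end{equation}
for some $i$ and some $j\ge0$. We keep $s_1,s_2$ as parameters, subject to \eqref{order}, and keep only the first $p$ scalar equations in \eqref{triple}.

There are countably many choices of the selected windows, their types and the indices $k,i,j$. Fix one choice, with $N_1$ windows of type 1 and $N_2=N-N_1$ of type 2. Let $\mathcal M$ consist of all $(\xi_1,\xi_2,\xi_3)\in V^3$ together with pairwise distinct real values of the kept instants that satisfy the conditions \eqref{order}. Each equality in \eqref{order} involves only its own instant and has a nonzero derivative with respect to it. Thus $\mathcal M$, if nonempty, is a manifold with
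\[
\dim\mathcal M=3\dim V+3N_1+N_2 .
\]
The kept equations are affine in $\varphi$. Their linear part is surjective by \eqref{onto}, because the kept instants are distinct and there are at most $3N$ of them. Their number is
\[
\nu=2pN_1+pN_2\ge4N_1+2N_2=N+3N_1+N_2>\dim\mathcal M .
\]
By Lemma~\ref{lem:null}, they are solvable only for $\varphi$ in a null set. A countable union of null sets is null.
\end{proof}

\subsection{Stabilization up to the Threshold}

Let $p\ge2$ and let $V$ satisfy \eqref{vis}. By Lemmas~\ref{lem:cover} and~\ref{lem:two} we can place the following objects in an interval $(0,T)$, each entirely after the preceding one:
\begin{enumerate}
\item a $1$-cover $\cJ_1$ of $V$;
\item a bounded open interval containing a $(3n+1)$-cover $\cJ_2$ of $V$ and the support of a probe $(x^0,u^0)$ whose output $z$ has the property in Lemma~\ref{lem:two} on $\cJ_2$;
\item an open interval $I_1$;
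\item a $1$-cover $\cJ_3$ of $V$;
\item an open interval $I_2$.
\end{enumerate}
The samples of $\cJ_1$ determine the amplitude of the probe:
\begin{equation}\label{rho}
\rho=\frac1{c_0}\max_{J\in\cJ_1}|y_J|,\qquad
c_0=\min_{v\in V,\,|v|=1}\ \max_{J\in\cJ_1}\ \min_{s\in J}|f_v(s)|>0 .
\end{equation}
Let $\mathcal B_\rho=\{\eta\in V:|\eta|\le\rho\}$. The samples of $\cJ_2$ give a candidate $\tilde\xi$, and those of $\cJ_3$ give the final estimate $\hat\xi$:
\begin{align}
\tilde\xi&\in\arg\min_{\mathcal B_\rho}D_2,&
D_2(\eta)&=\max_{J\in\cJ_2}\min_{s\in J}|y_J-\rho z(s)-f_\eta(s)|,\label{est1}\\
\hat\xi&\in\arg\min_{\mathcal B_\rho}(D_2+D_3),&
D_3(\eta)&=\max_{J\in\cJ_3}\min_{s\in J}|y_J-f_{\eta-\tilde\xi}(s)|.\label{est2}
\end{align}
The minima exist by compactness, and ties are broken lexicographically. The control law is
\begin{equation}\label{ctrl}
u(t)=\rho\,u^0(t)+K_{I_1}(t)\tilde\xi+K_{I_2}(t)(\hat\xi-\tilde\xi),\qquad t\in[0,T).
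\end{equation}
It is repeated on each $[lT,(l+1)T)$ with time counted from $lT$. Each coefficient is available before the signal that it multiplies becomes nonzero. Thus $u(t)$ is a causal function of $t$ and of finitely many samples of the current period, which act with the artificial delays $t-t_J$.

\begin{theorem}\label{th:suff}
Consider system \eqref{sys} under Assumption~\ref{ass1} with $p\ge2$.
\begin{enumerate}
\item[(i)] Let $\tau_M<\tau_*$, and apply \eqref{ctrl} with $V=\R^n$. For every $\sigma>0$ there is $M>0$ such that, for all admissible delays,
\begin{equation}\label{expiss}
|x(t)|\le M\e^{-\sigma t}|x(0)|+Mw_\infty,\qquad t\ge0 .
\end{equation}
If $w_\infty=0$, then $x(t)=0$ and $u(t)=0$ for $t\ge T$. Hence the closed loop is fixed-time stable within $T$.
\item[(ii)] Let $\tau_M<\tau_+$, and apply \eqref{ctrl} with $V=V_+$, or $u=0$ if $V_+=\{0\}$. Then \eqref{expiss} holds for all admissible delays with some $\sigma,M>0$.
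\end{enumerate}
\end{theorem}

\begin{proof}
The case $V_+=\{0\}$ of (ii) is trivial. Otherwise write $x(0)=\xi+\zeta$ with $\xi\in V$, where $\zeta=0$ in (i) and $\zeta\in V_-$ in (ii). The constants below do not depend on $x(0)$, the delay or the disturbances. By superposition, the samples of the first period are
\begin{equation}\label{data}
y_J=\varepsilon_J+
\begin{cases}
f_\xi(s_J),&J\in\cJ_1,\\
\rho z(s_J)+f_\xi(s_J),&J\in\cJ_2,\\
f_{\xi-\tilde\xi}(s_J),&J\in\cJ_3,
\end{cases}
\end{equation}
where $s_J\in J$ and $\varepsilon:=\max_J|\varepsilon_J|\le c_1(|\zeta|+w_\infty)$. From \eqref{rho},
\begin{equation}\label{rhob}
|\xi|-\varepsilon/c_0\le\rho\le c_2(|\xi|+\varepsilon).
\end{equation}

We claim that for every $\theta>0$ there is $c_\theta$ such that
\begin{equation}\label{claim}
|\hat\xi-\xi|\le\theta|\xi|+c_\theta\varepsilon
\end{equation}
for every solution of the finite set of relations \eqref{rho}--\eqref{est2}, \eqref{data}, with any choice of minimizers. These relations are preserved when all variables except the instants $s_J$ are multiplied by one positive number.

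Suppose that the claim fails for some $\theta$. Then for every $k\geq1$ there is a solution with $|\hat\xi-\xi|>\theta|\xi|+k\varepsilon$. Since $|\hat\xi|\le\rho$, \eqref{rhob} gives $(k-c_2)\varepsilon<(c_2+1)|\xi|$. Hence $\xi\ne0$ for large $k$, and after scaling we have $|\xi|=1$ and $\varepsilon\to0$. The vector $\xi'=\min\{1,\rho\}\xi$ belongs to $\mathcal B_\rho$ and satisfies $|\xi'-\xi|\le\varepsilon/c_0$. By \eqref{data}, both $D_2$ and $D_3$ are $O(\varepsilon)$ at $\xi$ and at $\xi'$. By minimality,
\[
D_2(\tilde\xi)=O(\varepsilon),\qquad D_2(\hat\xi)+D_3(\hat\xi)=O(\varepsilon).
\]
All variables are bounded, and $D_2,D_3$ are jointly continuous in $\eta$, $\rho$, $\tilde\xi$ and the samples. Passing to the limit along a subsequence and keeping the notation, we get $\rho\ge1$, $|\hat\xi-\xi|\ge\theta$ and
\[
D_2(\xi)=D_2(\tilde\xi)=D_2(\hat\xi)=0,\qquad D_3(\xi)=D_3(\hat\xi)=0 .
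\]
Thus $\xi/\rho$, $\tilde\xi/\rho$ and $\hat\xi/\rho$ all fit the data $(y_J/\rho)_{J\in\cJ_2}$. By Lemma~\ref{lem:two}, $\tilde\xi$ equals one of the distinct vectors $\xi,\hat\xi$. Call the other one $\eta$. The equality $D_3(\tilde\xi)=0$ means that $y_J=0$ for all $J\in\cJ_3$. Then $D_3(\eta)=0$ means that the nonzero vector $\eta-\tilde\xi\in V$ is visible in no window of $\cJ_3$. This contradicts the choice of $\cJ_3$ and proves \eqref{claim}.

The probe has compact support, so \eqref{K}, \eqref{ctrl} and \eqref{rhob} yield
\begin{equation}\label{period}
x(T)=\e^{AT}(\xi-\hat\xi+\zeta)+\int_0^T\e^{A(T-s)}w_1(s)\,\mathrm ds,\qquad
\max_{[0,T]}|x|\le c_3(|x(0)|+w_\infty).
\end{equation}
All windows lie inside the period. Therefore \eqref{claim} and \eqref{period} hold on every period with the same constants.

In case (i), choose $\theta=\e^{-\sigma T}/|\e^{AT}|$. Then $|x((l+1)T)|\le\e^{-\sigma T}|x(lT)|+c_4w_\infty$, and \eqref{expiss} follows by iteration. If $w_\infty=0$, then $\varepsilon=0$, and letting $\theta\to0$ in \eqref{claim} gives $\hat\xi=\xi$ and $x(T)=0$. On all later periods $\rho=0$, so $u=0$ and $x=0$.

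In case (ii), write $x(lT)=\xi_l+\zeta_l\in V_+\oplus V_-$ and choose $\theta=1/(2|\e^{AT}|)$. Since $\hat\xi\in V_+$,
\[
|\xi_{l+1}|\le\tfrac12|\xi_l|+c_5(|\zeta_l|+w_\infty),\qquad
|\zeta_{l+1}-\e^{AT}\zeta_l|\le c_5w_\infty .
\]
The restriction of $\e^{AT}$ to $V_-$ has spectral radius less than one, which gives \eqref{expiss} for some $\sigma>0$.
\end{proof}

\begin{remark}\label{rem:time}
Let $(A,C)$ be observable and let $A$ have real spectrum, with any Jordan structure. For $v\ne0$, a nonzero component of $f_v$ is an exponential polynomial of order at most $n$ with real exponents. By Rolle's theorem it has at most $n-1$ real zeros. Hence $\tau_*=\infty$, and $\cJ_1,\cJ_2,\cJ_3$ may consist of any $n$, $4n$ and $n$ disjoint windows. The remaining intervals may be arbitrarily short. So for $p\geq2$ and any $\tau_M$, Theorem~\ref{th:suff}(i) holds with any prescribed $T>6n\tau_M$.
\end{remark}

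\subsection{Fixed-Time ISS by Lipschitz Feedback}

The estimates \eqref{est1} and \eqref{est2} may be discontinuous in the samples. We now obtain a globally Lipschitz law, together with a bound that does not involve $x(0)$ after one period. For this we need either $p\geq3$ or the following condition.

\begin{assumption}\label{ass2}
The pair $(A,C)$ is observable. Every nonreal eigenvalue $\lambda$ of $A$ is algebraically simple, has $\RE\lambda\ne0$, and shares its real part with no eigenvalue other than $\bar\lambda$. For its eigenvector $q$, the vectors $\RE Cq$ and $\IM Cq$ are linearly independent.
\end{assumption}

\begin{remark}\label{rem:generic}
Assumption~\ref{ass2} holds for all observable pairs with real spectrum. For $n\ge p\ge2$, it also holds for almost every pair $(A,C)$. Indeed, outside a proper algebraic set of matrices $A$, the sums $\lambda_i+\lambda_j$, $i\le j$, of the eigenvalues are nonzero and pairwise distinct, which implies the conditions on the spectrum. For each such $A$, the remaining conditions exclude a proper algebraic set of matrices $C$.
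\end{remark}

\begin{lemma}\label{lem:trans}
Let Assumption~\ref{ass1} hold, and suppose that either
\begin{enumerate}
\item[(a)] $p\ge3$ and $\tau_M<\tau_*$, or
\item[(b)] $p\ge2$, Assumption~\ref{ass2} holds, and $\tau_M>0$ is arbitrary.
\end{enumerate}
Then for every $t_0\ge0$ there are a finite family $\cJ$ of windows in $(t_0,\infty)$ and a probe supported in $(t_0,\infty)$ such that
\begin{enumerate}
\item[(P1)] on each $J\in\cJ$, the output $z$ is injective and $\dot z$ has no zero;
\item[(P2)] for every $v\ne0$ there is $J\in\cJ$ such that $\dot z(s)$ and $f_v(s)$ are linearly independent for all $s\in J$.
\end{enumerate}
In particular, $\tau_*=\infty$ in case (b).
\end{lemma}

\begin{proof}
(a) Let $\cJ$ be an $n$-cover of $\R^n$ in $(t_0,\infty)$, and let $z=z_\varphi$ on its windows, with $\varphi\in\cP_n$. If (P1) fails, then $z_\varphi(s)=z_\varphi(s')$ for some $s\ne s'$, or $\dot z_\varphi(s)=0$ for some $s$. Either way there are $p\ge3$ equations and at most two parameters. If (P2) fails for a unit vector $v$, take $n$ disjoint windows in which $v$ is visible. They contain distinct instants $s_i$ with
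\[
\dot z_\varphi(s_i)=\sigma_if_v(s_i),\qquad\sigma_i\in\R,\quad i=1,\ldots,n .
\]
These are $pn\ge3n$ equations with the $3n-1$ parameters $v,s_i,\sigma_i$. By \eqref{onto} and Lemma~\ref{lem:null}, almost every $\varphi$ avoids all these cases.

(b) The vectors $\col(1,\mu,\ldots,\mu^{n-1})$ with real $\mu\ne0$ span $\R^n$. Hence there are nonzero reals $\mu_1,\mu_2$ for which the vectors $g_j=CR\col(1,\mu_j,\ldots,\mu_j^{n-1})$, $j=1,2$, are independent. Consider the finite list of curves
\begin{equation}\label{curves}
\e^{\mu_js}g_j\quad(j=1,2),\qquad \RE(\beta\e^{\lambda s}Cq)\quad(\beta\in\{1,\im\}),
\end{equation}
where $\lambda$ runs over the nonreal eigenvalues, each with a fixed eigenvector $q$. On any window, each of these curves is the output of a probe supported in an arbitrarily small neighborhood of the window. For the first kind, cut off $\varphi=\e^{\mu_js}$. The second kind is a free output, which can be switched on and off by two gains \eqref{K}. By Assumption~\ref{ass2}, the real-linear map $\ell(\zeta)=\RE(\zeta Cq)$ is injective on $\mathbb C$ and $\RE\lambda\ne0$. So every curve \eqref{curves} is injective with nonvanishing derivative.

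Let $v\ne0$. By observability $f_v\not\equiv0$. Let $a$ be the largest real part of an exponent that occurs in $f_v$. By Assumption~\ref{ass2}, as $s\to\infty$, either
\[
f_v(s)=s^k\e^{as}(g+o(1)),\ \ g\ne0,\qquad\text{or}\qquad
f_v(s)=\e^{as}\big(\ell(\alpha\e^{\im\omega s})+o(1)\big),\ \ \alpha\ne0,
\]
where in the second case $\lambda=a+\im\omega$ is a nonreal eigenvalue. In the first case, take the curve $\e^{\mu_js}g_j$ with $g_j$ independent of $g$. In the second case, take the curve with this $\lambda$ and with $\lambda\beta/\alpha\notin\R$. Its derivative is $\e^{as}\ell(\lambda\beta\e^{\im\omega s})$, and the vectors $\ell(\lambda\beta\e^{\im\omega s})$ and $\ell(\alpha\e^{\im\omega s})$ are independent, uniformly in $s$ by periodicity. In both cases the derivative of the chosen curve and $f_v(s)$ are independent for all large $s$.

Now assign the curves \eqref{curves} cyclically to an infinite sequence of disjoint windows in $(t_0,\infty)$. For every unit vector $v$, the independence in (P2) holds on one of these windows, and it persists there for nearby vectors. By compactness, finitely many windows suffice. The sum of the corresponding probes, taken with disjoint supports, satisfies (P1) and (P2).

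Finally, (P2) implies $\gamma(v)>\tau_M$ for all $v\ne0$, and in case (b) $\tau_M$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:lip}
Let (P1) and (P2) hold. After the probe is multiplied by a sufficiently large constant, there is $L>0$ such that
\begin{equation}\label{lip}
|\xi-\eta|\le L\max_{J\in\cJ}|z(s_J)+f_\xi(s_J)-z(s_J')-f_\eta(s_J')|
\end{equation}
for all $|\xi|,|\eta|\le1$ and all $s_J,s_J'\in J$.
\end{lemma}

\begin{proof}
By scaling, it suffices to prove \eqref{lip} for the original probe and all $\xi,\eta$ in some neighborhood of zero. If this fails, there are sequences $\xi,\eta\to0$ and $s_J,s_J'\in J$ such that $\delta=|\xi-\eta|>0$ and, with $v=(\xi-\eta)/\delta$,
\begin{equation}\label{sec}
z(s_J)-z(s_J')+f_\eta(s_J)-f_\eta(s_J')+\delta f_v(s_J)=o(\delta),\qquad J\in\cJ .
\end{equation}
By (P1) and compactness, $|z(s)-z(s')|\ge\kappa|s-s'|$ on each $J$ for some $\kappa>0$. Also $|f_\eta(s)-f_\eta(s')|=O(|\eta|)\,|s-s'|$. Hence \eqref{sec} gives $s_J-s_J'=O(\delta)$. Along a subsequence, $v\to\bar v$ with $|\bar v|=1$, $s_J\to\bar s_J$ and $(s_J-s_J')/\delta\to\sigma_J$. Dividing \eqref{sec} by $\delta$, we obtain
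\[
\sigma_J\dot z(\bar s_J)+f_{\bar v}(\bar s_J)=0\quad\text{for every }J\in\cJ,
\]
which contradicts (P2).
\end{proof}

Let $\cJ_1$ be a $1$-cover of $V=\R^n$, and define $\rho$ by \eqref{rho}. Place after it a family $\cJ_2$ and a probe given by Lemmas~\ref{lem:trans} and~\ref{lem:lip}, then an open interval $I$, and then $T$. By \eqref{lip}, the rule
\[
\Psi\big((z(s_J)+f_\xi(s_J))_{J\in\cJ_2}\big)=\xi,\qquad|\xi|\le1,\quad s_J\in J,
\]
defines a Lipschitz map on a compact set. A real Lipschitz function on a subset of a Euclidean space extends to a Lipschitz function on the whole space \cite{McS34}. Extending each component and applying a cutoff, we may assume that $\Psi$ is defined everywhere, Lipschitz and compactly supported. Put
\[
\Phi(\rho,Y)=\rho\,\Psi(Y/\rho)\quad(\rho>0),\qquad\Phi(0,Y)=0 .
\]
For $\rho>0$, this map is locally Lipschitz, and its partial derivatives $\Psi'(Y/\rho)$ and $\Psi(Y/\rho)-\Psi'(Y/\rho)Y/\rho$ are essentially bounded. It is also continuous at $\rho=0$. Hence $\Phi$ is globally Lipschitz. The control law, again repeated with period $T$, is
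\begin{equation}\label{ctrl2}
u(t)=\rho\,u^0(t)+K_I(t)\,\Phi\big(\rho,(y_J)_{J\in\cJ_2}\big),\qquad t\in[0,T).
\end{equation}
It is smooth in $t$, and it is globally Lipschitz and positively homogeneous in the samples.

\begin{theorem}\label{th:iss}
Consider system \eqref{sys} under Assumption~\ref{ass1}. Let either $p\ge3$ and $\tau_M<\tau_*$, or let $p\ge2$, Assumption~\ref{ass2} hold and $\tau_M>0$ be arbitrary. Then under the controller \eqref{ctrl2} there is $M>0$ such that, for all admissible delays,
\[
|x(t)|\le M(|x(0)|+w_\infty)\quad(0\le t\le T),\qquad
|x(t)|\le Mw_\infty\quad(t\ge T).
\]
Thus the closed loop is fixed-time ISS within $T$.
\end{theorem}

\begin{proof}
Let $\xi=x(0)$. The first two lines of \eqref{data} and the bounds \eqref{rhob} hold with $\varepsilon=O(w_\infty)$. Let $\xi'$ be the point of $\mathcal B_\rho$ nearest to $\xi$, so that $|\xi-\xi'|\le\varepsilon/c_0$. Put
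\[
Y=(y_J)_{J\in\cJ_2},\qquad Y'=(\rho z(s_J)+f_{\xi'}(s_J))_{J\in\cJ_2}.
\]
Then $\Phi(\rho,Y')=\xi'$, also when $\rho=0$, and $|Y-Y'|=O(\varepsilon)$. Therefore $|\Phi(\rho,Y)-\xi|=O(w_\infty)$, with a constant independent of $\xi$ and of the delay. It follows that
\[
x(T)=\e^{AT}(\xi-\Phi(\rho,Y))+\int_0^T\e^{A(T-s)}w_1(s)\,\mathrm ds=O(w_\infty)
\]
and $\max_{[0,T]}|x|=O(|\xi|+w_\infty)$. Applying these two bounds on every period gives the result.
\end{proof}

\section{Exact Delay Margins and Limitations}\label{sec3}

In this section $w_\infty=0$. Unless stated otherwise, controllers are arbitrary in the sense of Definition~\ref{def1}. They may be discontinuous, have infinite memory and read $y$ continuously.

\subsection{Hidden Free Motions}

\begin{lemma}\label{lem:hide}
Let the closed loop be stable and let $\gamma(v)\le\tau_M$. Then for some admissible delay, the solution with $x(0)=v$ is $x(t)=\e^{At}v$. This remains true if the controller is given the whole function $\tau$ in advance.
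\end{lemma}

\begin{proof}
If $f_v\equiv0$, take any delay. Otherwise the zeros of $f_v$ are isolated, and every window contains one. Let $\tau=\tau_M$ on $[0,\tau_M)$, and for $t\ge\tau_M$ let $t-\tau(t)$ be the largest zero of $f_v$ in $[t-\tau_M,t]$. This delay is admissible, and under it the motion $\e^{At}v$ produces $y\equiv0$. Under the same delay, stability forces the solution with $x(0)=0$ to vanish identically. So the response of the controller to $y\equiv0$ satisfies $Bu=0$ almost everywhere, and $\e^{At}v$ solves the closed loop.
\end{proof}

\begin{remark}
The same reasoning bounds the settling time from below. Let $k_0=\lceil n/p\rceil$. Take $\tau=\tau_M$ on $[0,\tau_M)$ and $\tau(t)=t-k\tau_M$ on $[k\tau_M,(k+1)\tau_M)$ for $k\ge1$. Since $(k_0-1)p<n$, some $v\ne0$ satisfies $f_v(k\tau_M)=0$ for $1\le k<k_0$. For $x(0)=v$, we then have $y=0$ and $Bu=0$ until the time $k_0\tau_M$. Hence every fixed-time stabilizing controller has $T>\lceil n/p\rceil\tau_M$. For fixed $p$, the order $n\tau_M$ in Remark~\ref{rem:time} is therefore optimal.
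\end{remark}

\subsection{Systems with a Single Output}

A scalar output cannot carry both the time and the state. The following proof keeps an interval of initial states indistinguishable. It is in the spirit of the bounds for first-order plants in \cite{OWYH18}, and it uses only sawtooth delays.

\begin{theorem}\label{th:one}
Consider system \eqref{sys} with $p=1$ and $\tau_M>0$, under any controller.
\begin{enumerate}
\item[(i)] If $(A,C)$ is observable and $A\ne0$, then for some $x(0)$ and some admissible delay the state is nonzero at arbitrarily large times.
\item[(ii)] If $A$ has a real eigenvalue $a$ with $a\tau_M>\ln8$, then the closed loop is not stable.
\item[(iii)] If $A$ has an eigenvalue $a+\im\omega$ with $a\ge0$ and $\omega\tau_M\ge\pi$, then the closed loop is not asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t_k=2k\tau_M/3$, and fix $v$ such that $f=f_v$ is not constant. Starting from any nondegenerate compact interval $\Lambda_0$, we construct nested nondegenerate compact intervals $\Lambda_k$ and a measurement $y$ that equals $0$ on $[0,t_1)$ and a constant $y_k$ on $[t_k,t_{k+1})$. For every $\mu\in\Lambda_k$, the initial state $\mu v$ will produce this measurement on $[0,t_{k+1})$ under a suitable admissible delay. On $[0,t_1)$ we take $\tau=\tau_M$.

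Suppose that $\Lambda_{k-1}$ and the restriction of $y$ to $[0,t_k)$ have been constructed. This fixes $u$ on $[0,t_k)$, so the solution from $\mu v$ satisfies
\[
x_\mu(s)=x_0(s)+\mu\e^{As}v,\qquad0\le s\le t_k,
\]
where the forced response $x_0$ does not depend on $\mu$. Since $f$ is analytic and not constant, there is $[s',s'']\subset[t_k-\tau_M/3,t_k]$ on which $f$ has no zero and for which $r=f(s')/f(s'')\ne1$. Given $\mu_0\in\Lambda_{k-1}$, put $y_k=Cx_0(s')+\mu_0f(s')$. The continuous function
\[
s\mapsto\frac{y_k-Cx_0(s)}{f(s)}
\]
equals $\mu_0$ at $s'$ and $H(\mu_0)=r\mu_0+c$ at $s''$, where $c$ does not depend on $\mu_0$. By the intermediate value theorem, for every $\mu$ between $\mu_0$ and $H(\mu_0)$ there is $s_\mu\in[s',s'']$ with $Cx_\mu(s_\mu)=y_k$. On $[t_k,t_{k+1})$, the delay $\tau(t)=t-s_\mu$ takes values in $[0,\tau_M]$ and produces $y=y_k$. So $\Lambda_k$ may be any nondegenerate compact subinterval of $\Lambda_{k-1}$ lying between $\mu_0$ and $H(\mu_0)$. Note that $H$ has a unique fixed point $\bar\mu$.

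(i) Take $v$ with $Av\ne0$. Then $\dot f=f_{Av}\not\equiv0$ by observability. At each step choose $\mu_0\ne\bar\mu$ in the interior of $\Lambda_{k-1}$. At most one $\mu$ satisfies $x_\mu(t_k)=0$, and we choose $\Lambda_k$ to exclude it. For $\mu\in\bigcap_k\Lambda_k$, we obtain a closed-loop solution with $x(t_k)\ne0$ for all $k\ge1$.

(ii) Let $Av=av$ with $|v|=1$. If $Cv=0$, the assertion follows from Lemma~\ref{lem:hide}. Otherwise take $s'=t_k-\tau_M/3$ and $s''=t_k$, so that $r=\e^{-a\tau_M/3}<1/2$. Let $\mu_0$ be an endpoint of $\Lambda_{k-1}$ farthest from $\bar\mu$. The map $H$ moves $\mu_0$ in the direction of the other endpoint, by the distance $(1-r)|\mu_0-\bar\mu|\ge|\Lambda_{k-1}|/4$. Hence we can take $|\Lambda_k|=|\Lambda_{k-1}|/4$. The two endpoints of $\Lambda_k$ give closed-loop solutions, which we continue after $t_{k+1}$ with $\tau=\tau_M$. Their distance at $t_k$ is
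\[
|\Lambda_0|\big(\e^{2a\tau_M/3}/4\big)^k\to\infty .
\]
Since $\Lambda_0$ may lie in any neighborhood of zero, the closed loop is not stable.

(iii) Let $v\in V_+\setminus\{0\}$ be the real part of a corresponding eigenvector. Then $f_v(s)=c\,\e^{as}\cos(\omega s+\vartheta)$ for some real $c,\vartheta$, so $\gamma(v)\le\pi/\omega\le\tau_M$. Apply Lemma~\ref{lem:hide}.
\end{proof}

\subsection{Necessary and Sufficient Conditions}

Combining the two directions gives the main result.

\begin{theorem}\label{th:main}
Consider system \eqref{sys} under Assumption~\ref{ass1}, with $\tau_M>0$ and with $\tau_*,\tau_+$ defined in \eqref{thr}.
\begin{enumerate}
\item[(i)] A controller that makes the closed loop fixed-time stable exists if and only if $\tau_M<\tau_*$ and either $p\ge2$, or $n=1$ and $A=0$.
\item[(ii)] Let $p\ge2$. A controller that makes the closed loop asymptotically stable exists if and only if $\tau_M<\tau_+$. In that case the exponential ISS estimate \eqref{expiss} can be achieved.
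\item[(iii)] For $p\ge2$, both criteria are unchanged if the controller knows the delay.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\tau_M\ge\tau_*$, then some $v\ne0$ has $\gamma(v)\le\tau_M$. Since $\e^{At}v$ never vanishes, Lemma~\ref{lem:hide} excludes fixed-time stability. If $\tau_M\ge\tau_+$, then $v$ can be taken in $V_+$, so $\e^{At}v\not\to0$ and asymptotic stability is excluded. Both arguments remain valid for a known delay. Together with Theorem~\ref{th:suff}, this proves all assertions for $p\ge2$.

Let $p=1$ and $\tau_M<\tau_*$, so that $(A,C)$ is observable. If $A\ne0$, Theorem~\ref{th:one}(i) excludes fixed-time stability. If $A=0$, observability forces $n=1$. This case is known \cite{ZFW26}: the periodic law $u(t)=K_I(t)y(\tau_M)/C$ with $I=(\tau_M,T)$ gives $x(T)=0$.
\end{proof}

\subsection{Linear Controllers}

The feedbacks of \cite{ZMC22,ZF26a,ZF26b,ZFW26} are linear maps from $y$ to $u$. The next result shows that Theorems~\ref{th:suff} and~\ref{th:iss} cannot be obtained in that class, even when the full state is measured.

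\begin{proposition}\label{pr:lin}
Consider system \eqref{sys} with any $p$ and $\tau_M>0$, under a linear, possibly time-varying and infinite-dimensional, controller. If $A$ has an eigenvalue $\lambda\ne0$, then the closed loop is not fixed-time stable. If $\tau_M\RE\lambda>2\ln(1+\sqrt2)$, then it is not stable.
\end{proposition}

\begin{proof}
Extend the controller to complex signals by linearity. Let $Aq=\lambda q$ with $|q|=1$, put $a=\RE\lambda$, and choose $h\in(0,\tau_M/2]$ with $\e^{\lambda h}\ne1$. For complex numbers $\alpha_2,\alpha_3,\ldots$, close the loop with $x(0)=q$, with $y=0$ on $[0,2h)$, and with
\[
y(t)=\alpha_kCx(t-h)+(1-\alpha_k)Cx(t-2h),\qquad t\in[kh,(k+1)h),\quad k\ge2 .
\]
The method of steps defines a unique solution. If all $\alpha_k\in\{0,1\}$, its real and imaginary parts are closed-loop solutions for an admissible delay with values in $\{h,2h\}$.

On $[kh,(k+1)h)$, the measurement uses only states before $kh$, which do not depend on $\alpha_k$. The later evolution is linear in the past and does not otherwise involve $\alpha_k$. Hence $x(Nh)$ is affine in each of $\alpha_2,\ldots,\alpha_{N-1}$ separately. Its value for $\alpha_k\equiv\alpha$ is therefore a linear combination of its values on $\{0,1\}^{N-2}$, with coefficients whose moduli sum to $(|\alpha|+|1-\alpha|)^{N-2}$.

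For $\alpha=1/(1-\e^{\lambda h})$ we have $\alpha\e^{\lambda h}+1-\alpha=0$, so the solution is $x=\e^{\lambda t}q$, $y=0$, $u=0$. Consequently,
\[
\max_{\alpha_k\in\{0,1\}}|x(Nh)|\ge\e^{aNh}\beta^{-(N-2)}>0,\qquad
\beta=\frac{1+\e^{ah}}{|1-\e^{\lambda h}|},
\]
for all $N\ge3$. This excludes fixed-time stability. If $a\tau_M>2\ln(1+\sqrt2)$, take $h=\tau_M/2$. Then $\beta\le(\e^{ah}+1)/(\e^{ah}-1)<\e^{ah}$, and the lower bound tends to infinity. By linearity, the closed loop is not stable.
\end{proof}

\subsection{Unknown Fast-Varying Input Delay}

A constant input delay can be moved to the output by a shift of time. A fast-varying one cannot, and the answer changes. Consider
\begin{equation}\label{inp}
\dot x(t)=Ax(t)+Bu(t-\tau(t)),\qquad u(t)=0\text{ for }t<0 .
\end{equation}

\begin{proposition}\label{pr:inp}
Let $\tau_M>0$ and $x(0)\ne0$. Let $u$ in \eqref{inp} be generated by a causal feedback of the undelayed state, without access to $\tau$. Assume that for every piecewise constant $\tau$ with values in $[0,\tau_M]$, the closed loop has a unique solution on each interval $[0,t]$. Then there is no $T$ such that $x(t)=0$ for all $t\ge T$ and all such delays.
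\end{proposition}

\begin{proof}
Suppose that $T\ge0$ has this property. Changing the delay after a time $t_1$ does not change $x$ or $u$ before $t_1$. Take any delay and any $t_1\ge T$, and replace the delay by $\tau_M$ after $t_1$. The state must stay at zero, so $Bu=0$ almost everywhere on $[t_1-\tau_M,t_1]$. Thus, for every delay, $Bu=0$ almost everywhere on $[T-\tau_M,\infty)$.

Now take any delay and any $t_1\ge T':=\max\{T-\tau_M,0\}$, and replace the delay by $0$ after $t_1$. By the previous step, the new solution satisfies $\dot x=Ax$ after $t_1$. It eventually vanishes, so $x(t_1)=0$. Hence $T'$ has the same property as $T$. Finitely many repetitions give $x(0)=0$, a contradiction.
\end{proof}

\section{Examples}\label{sec4}

\subsection{Inverted Pendulum}

Consider the linearized pendulum $\dot x_1=x_2$, $\dot x_2=x_1+u$ with $y(t)=x(t-\tau(t))$. By Proposition~\ref{pr:lin}, no linear controller stabilizes it for $\tau_M\ge1.77$. If only the angle is measured, then by Theorem~\ref{th:one} no controller at all stabilizes it for $\tau_M\ge2.08$. With both measurements, Theorem~\ref{th:iss} gives fixed-time ISS for every $\tau_M$.

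For the undisturbed system, the probing idea leads to a law in closed form. The function $Q(x)=x_1^2-x_2^2$ is constant along free motions. Given any $T>3\tau_M$, place in $(0,T)$ three windows and three open intervals in the order $J_0,I_1,J_1,I_2,J_2,I_3$. With $\rho=|y_{J_0}|$, apply
\[
u(t)=-\rho K_{I_1}(t)e_1+\rho K_{I_2}(t)(e_1-e_2)+K_{I_3}(t)(\hat\xi+\rho e_2).
\]
Let $\xi=x(0)$. On the three windows the state equals $\e^{As}\xi$, $\e^{As}(\xi+\rho e_1)$ and $\e^{As}(\xi+\rho e_2)$. So for every delay, the numbers $Q_j=Q(y_{J_j})$ equal $Q(\xi)$, $Q(\xi+\rho e_1)$ and $Q(\xi+\rho e_2)$. Set
\[
\hat\xi=\frac1{2\rho}\col\big(Q_1-Q_0-\rho^2,\ Q_0-Q_2-\rho^2\big),
\]
with $\hat\xi=0$ if $\rho=0$. Then $\hat\xi=\xi$ and $x(T)=0$.

\subsection{Spacecraft Rendezvous}

Consider the model used in \cite{ZF26a},
\[
\ddot X=2\omega_{\mathrm o}\dot Z+a_X,\qquad
\ddot Z=3\omega_{\mathrm o}^2Z-2\omega_{\mathrm o}\dot X+a_Z,\qquad
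\ddot Y=-\omega_{\mathrm o}^2Y+a_Y,
\]
with $\omega_{\mathrm o}=7.2722\times10^{-5}$ rad/s and measured position $(X,Z,Y)$. Here $p=3$ and $V_+=\R^6$. Along a free motion, $Y$ is a sinusoid of frequency $\omega_{\mathrm o}$, and $Z$ is such a sinusoid plus a constant. If either of them is not identically zero, it has at most two zeros per period, so $\gamma\ge\pi/\omega_{\mathrm o}$. If both vanish identically, then $X$ is constant, and $\gamma=\infty$ unless the motion is zero. A motion with $X=Z=0$ and $Y\not\equiv0$ has $\gamma=\pi/\omega_{\mathrm o}$. Therefore
\[
\tau_*=\tau_+=\pi/\omega_{\mathrm o}\approx43200\ \text{s}.
\]
For every smaller $\tau_M$, Theorem~\ref{th:iss} gives fixed-time ISS without knowledge of the delay. For $\tau_M\ge\pi/\omega_{\mathrm o}$, asymptotic stabilization is impossible even if the delay is known.

In \cite{ZF26a}, the decoupled $Y$ dynamics are controlled separately. By Theorem~\ref{th:one}(i), no separate design achieves fixed-time stability under an unknown fast-varying delay, however small $\tau_M>0$ is. The in-plane motion is needed as a clock for the out-of-plane motion.

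\section{Conclusion}\label{sec5}

For controllable linear systems whose outputs share an unknown fast-varying delay, we have characterized fixed-time stabilizability over all causal controllers. With at least two independent outputs, it is lost only when the delay can hide a free motion completely, and for almost every plant this never happens. With one output, it holds only for the single integrator.

The constructions use the exact model. We have not estimated the gains, which may be very large for long delays. Three questions remain open: fixed-time ISS for $p=2$ and $\tau_M<\tau_*$ without Assumption~\ref{ass2}, the exact asymptotic delay margin for $p=1$, and the case of different delays in different output channels.

\end{document}
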